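\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Minimax regret with global costs]{Minimax regret with $\ell_p$ global costs:\\ rates uniform in $p$ and the exact leading constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In regret minimization with global costs, a Decision Maker splits a job among $d$ machines in each of $T$ rounds, and is judged by the $\ell_p$ norm of the accumulated loads. Using Blackwell's approachability, Kwon obtained regret bounds of order $\sqrt T$ that are explicit in $p$ and $d$, and asked for lower bounds. We determine the minimax regret up to universal constant factors, simultaneously for all $p\in(1,+\infty]$, $d$ and $T$. The formula describes the whole transition from prediction with expert advice to the makespan. For every finite $p$ and every $d$, we also find the exact leading constant: the minimax regret is equivalent to $\kappa\log T$, where $\kappa=\frac q4\max_w\sum_iw_i^{1+1/q}(1-w_i)$, the maximum is over the simplex, and $q$ is the conjugate exponent of $p$. This constant is attained without knowledge of $T$.
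\end{abstract}
\maketitle

\section{Introduction}

Since the works of Hannan~\cite{Han} and Blackwell~\cite{Bla}, it has been known that a Decision Maker can asymptotically do as well as the best constant action, whatever the Environment does. When losses add up over time, the price of not knowing the future is well understood: with $d$ actions and $T$ rounds, the optimal regret has order $\min\{T,\sqrt{T\log d}\}$; see~\cite{CL}.

In load balancing, the cost is not a sum. Each machine accumulates its own load, and the cost is a norm of the load vector, typically an $\ell_p$ norm. Even-Dar, Kleinberg, Mannor and Mansour~\cite{EKMM} showed that sublinear regret is still achievable for such \emph{global costs}, by a reduction to Blackwell's approachability. The bounds obtained in this way inherit the generic $\sqrt T$ rate of approachability. The aim of this paper is to find the true value of the game, as a function of all three parameters $p$, $d$ and $T$.

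\subsection{Related work}
All regrets below are cumulative. For the makespan ($p=\infty$), the bound $O(\sqrt T\log d)$ of~\cite{EKMM} was improved to $O(\sqrt{T\log d})$ by Rakhlin, Sridharan and Tewari~\cite{RST}. Liu, Hatano and Takimoto~\cite{LHT} reached the latter bound in polynomial time.

The closest work is that of Kwon~\cite{Kwo}. By refining the conversion of regret minimizers into approachability algorithms from~\cite{ABH}, it guarantees for all $p\in(1,+\infty]$ a regret of at most
\begin{equation}\label{eq:kwon}
4\sqrt T\,\max\bigl\{d^{1/p-1/2},\ \sqrt{2e\log d}\bigr\},
\end{equation}
and it leaves open the question of lower bounds. We know of no published improvement on the order in $T$ of~\eqref{eq:kwon} for adversarial losses.

Logarithmic regret is known for i.i.d.\ losses~\cite{EMM}. It is also known that curvature can give logarithmic rates, in approachability~\cite{Shi} and in online linear optimization~\cite{HLGS}, with constants that depend on curvature bounds. Kesselheim and Singla~\cite{KS} study a more general model of vector costs, in which the adversarial guarantees involve a competitive ratio.

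Several of our tools have classical ancestors. Our algorithms are potential-based, in the spirit of~\cite{HM}. An Environment whose mean drifts by steps of order $1/t$ is used for the quadratic loss in~\cite{AABR}. Repeated halving is a standard way of proving lower bounds for expert advice; see e.g.~\cite{BPS}.

\subsection{Contributions}
Let $R_T$ be the minimax regret, let $q\in[1,+\infty)$ be given by $1/p+1/q=1$, and set
\begin{equation}\label{eq:defs}
\begin{gathered}
B=Td^{-1/q},\qquad J=\min\{q,\log d\},\qquad
\Gamma(x)=\sqrt{p\log\bigl(1+x^{2/3}/p\bigr)},\\
\kappa=\frac q4\max_{w\in\Delta_d}\sum_{i=1}^dw_i^{1+1/q}(1-w_i),
\end{gathered}
\end{equation}
where $\Delta_d$ is the unit simplex and $\Gamma(x)=x^{1/3}$ if $p=\infty$.
\begin{itemize}
\item We prove in Theorem~\ref{thm:uniform} that, up to universal constant factors, $R_T$ equals
\[
\min\bigl\{B,\ q\log(1+\sqrt{BJ}/q)\bigr\}\ \text{ if }p\le2,\qquad
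\min\bigl\{B,\ \log(1+B)+\Gamma(B)\bigr\}\ \text{ if }p\ge2.
\]
No relation between $p$, $d$ and $T$ is assumed. This replaces~\eqref{eq:kwon} by the optimal bound and answers the question of lower bounds.
\item For $p<\infty$, we prove in Theorem~\ref{thm:exact} that $R_T=\kappa\log B+O_p(\sqrt{\log B})$, uniformly in $d$. For instance, $R_T\sim(\log T)/(3\sqrt3)$ for the Euclidean norm and any $d\ge3$.
\item The algorithm that attains $\kappa$ does not use the horizon, and its guarantee holds with $B$ replaced by the optimal cost in hindsight (Theorem~\ref{thm:barrier}).
\end{itemize}

\subsection{Summary}
Section~\ref{sec:model} describes the game. Section~\ref{sec:algo} contains the algorithms, and Section~\ref{sec:lower} the strategies of the Environment. They are combined in Section~\ref{sec:main}. The longer computations are in the appendices.

\subsection{Notation}
We write $s=1/q=1-1/p$. Powers of vectors and the product $\odot$ are taken componentwise, $\mathbf 1=(1,\dots,1)$, and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants. For $p=\infty$, the expression $p\log(1+x/p)$ stands for $x$. Note that $\Gamma(x)\le x^{1/3}$. Auxiliary symbols are local to the construction in which they appear.

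\section{Regret minimization with global costs}\label{sec:model}
We recall the game of~\cite{EKMM} and collect its elementary properties.

\subsection{Problem statement}
Let $d\ge2$ and $p\in(1,+\infty]$. In round $t\ge1$,
\begin{itemize}
\item the Decision Maker picks an allocation $a_t\in\Delta_d$, as a function of the past losses;
\item the Environment reveals a loss vector $\ell_t\in[0,1]^d$.
\end{itemize}
Let $y_T=\sum_{t\le T}a_t\odot\ell_t$, $L_T=\sum_{t\le T}\ell_t$ and $\varphi(L)=\min_{a\in\Delta_d}\|a\odot L\|_p$. The regret and the minimax regret are
\[
\Reg_T=\|y_T\|_p-\varphi(L_T),\qquad
R_T=\inf_{\text{algorithms}}\ \sup_{\ell_1,\dots,\ell_T}\Reg_T.
\]
Algorithms are deterministic, so $\ell_t$ may depend on $a_t$. Randomization would not reduce the expected regret, because the norm is convex.

\subsection{The cost of the best static allocation}
The closed form and the concavity of $\varphi$ go back to~\cite{EKMM}.

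\begin{proposition}\label{prop:basic}
\begin{enumerate}[(i)]
\item For $L\in\mathbb R_+^d$, we have $\varphi(L)=(\sum_iL_i^{-q})^{-s}=\min_{w\in\Delta_d}\langle w^{1+s},L\rangle$, with value $0$ if some $L_i=0$. Hence $\varphi$ is concave and nondecreasing, $d^{-s}\min_iL_i\le\varphi(L)\le\min_iL_i$, and $\varphi(L+n\mathbf 1)\le\varphi(L)+n$ for $n\ge0$. Also, $\varphi(L_T)\le B$.
\item For all $v\in\Delta_d$, $\Reg_T\ge\langle v^s,y_T\rangle-\langle v^{1+s},L_T\rangle$.
\item $0\le R_T\le B$. An algorithm that guarantees $\Reg_T\le R$ also guarantees $\Reg_t\le R$ for all $t\le T$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $L$ be positive and $a\in\Delta_d$. By H\"older's inequality applied to $1=\sum_ia_i$, both $\|a\odot L\|_p$ and $\langle a^{1+s},L\rangle$ are at least $(\sum_iL_i^{-q})^{-s}$. Equality holds when $a$ is proportional to $L^{-q}$. This gives (i), and (ii) follows because $\|v^s\|_q=1$. For (iii), the uniform allocation costs at most $B$, and the Environment may play zero losses from any round on.
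\end{proof}

\section{A barrier algorithm}\label{sec:algo}
If $\lambda=\varphi(L)$, then $w_i=(\lambda/L_i)^q$ is the best static allocation, and $y_i/(w_iL_i)$ is the ratio of the actual load of machine $i$ to its ideal load. We keep versions of these ratios close to $1$ by means of a potential with two nonlinear terms. A quadratic term produces the constant $\kappa$, and a logarithmic barrier produces $\Gamma$.

In Sections~\ref{sec:potential}--\ref{sec:analysis} and Appendix~\ref{app:barrier}, the constants in $O(\cdot)$ depend only on $\bar q=\max\{q,2\}$. In particular, they do not depend on the parameter $c\ge2$ below, which is taken large enough in terms of $\bar q$.

\subsection{The potential}\label{sec:potential}
Let $K=K(n)=(3\Gamma'(n))^{-1/2}$. The two lemmas of this subsection are proved in Appendix~\ref{app:calculus}.

\begin{lemma}\label{lm:K}
The function $\Gamma$ is concave, and for $n\ge1$,
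\[
0\le\frac{nK'}K\le\frac23,\qquad n^{2/3}\le K^2\le n^{2/3}+n\sqrt{\log(1+n)},\qquad \min\Bigl\{K,\frac{pK^2}n\Bigr\}\le2\Gamma(n).
\]
\end{lemma}

We use three further functions of $n$:
\[
\delta=n^{-2/5},\qquad b=K/n,\qquad E=c^2(K^{-2}+\delta^3).
\]
By Lemma~\ref{lm:K}, we can fix $n_0$, depending only on $\bar q$ and $c$, such that for all $n\ge n_0$,
\begin{equation}\label{eq:n0}
K\ge c,\qquad b\le\delta\le c^{-2},\qquad 3(\bar q+7c^2)n^{-2/3}\le\delta.
\end{equation}
For $\lambda\ge0$ we always write $n=n_0+\lambda$. Define $h$ by $h(0)=0$ and
\[
h'(\lambda)=\frac\kappa n+3E+\frac{cn_0}{n^2}.
\]
The function $h'$ is nonincreasing, $n^2h'$ is nondecreasing, and $h'\le(\bar q+7c^2)n^{-2/3}$. Since $n^{1/3}-n_0^{1/3}\le\lambda n^{-2/3}$, it follows that
\begin{equation}\label{eq:h}
E\le h'(\lambda)\le\delta,\qquad h(\lambda)\le\delta\lambda.
\end{equation}
For $\rho=1+x$ with $|x|<b$, set
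\begin{gather*}
f=-\frac cn\log\Bigl(1-\frac{x^2}{b^2}\Bigr),\qquad G(\rho,n)=\rho+\frac s4x^2+f,\qquad g=\partial_xf,\qquad\sigma=\partial_\rho G=1+\frac s2x+g,\\
A=\rho\sigma-G,\qquad D=xg-f,\qquad\beta=G+D-qA+\frac{g^2+E}8.
\end{gather*}
The function $G(\cdot,n)$ is strictly convex. Its minimizer $\rho_*(n)$ lies in $(1-b,1)$, and is $C^1$ in $n$ by the implicit function theorem.

\begin{lemma}\label{lm:barrier}
Let $n\ge n_0$ and $|x|<b$.
\begin{enumerate}[(i)]
\item $0\le f\le xg$, \ $\partial_nG\le D/n$, \ $\partial_xD=x\,\partial_xg$ \ and \ $\partial_nD\le x^2\partial_xg/n$. If $x\ge0$, then $\partial_ng\le x\,\partial_xg/n$.
\item $\partial_xg=\frac cn\bigl((b-x)^{-2}+(b+x)^{-2}\bigr)\le12n(g^2+E)/c$.
\item If $|g|\le3$, then $b-|x|\ge c/(5n)$.
\end{enumerate}
\end{lemma}

\subsection{Definition and analysis of the algorithm}\label{sec:analysis}
A \emph{state} consists of the load vector $y$, a level $\lambda>0$ and counters $\Lambda_1,\dots,\Lambda_d\ge n_0$. It determines
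\[
w_i=\Bigl(\frac\lambda{\Lambda_i}\Bigr)^q,\qquad W=\sum_iw_i,\qquad\bar w_i=\frac{w_i}{\max\{W,1\}},\qquad\rho_i=\max\Bigl\{\frac{y_i}{w_i\Lambda_i},\ \rho_*(n)\Bigr\}.
\]
We write $x_i,g_i,\beta_i$ for the values at $(\rho_i,n)$, and we put
\[
\psi_i=\lambda w_iG(\rho_i,n),\qquad\Phi=\sum_i\psi_i-\lambda-h(\lambda),\qquad X=\sum_iw_i\beta_i-1-h'(\lambda).
\]

\begin{definition}
A state is \emph{admissible} if $|x_i|<b$ and $g_i\le3$ for all $i$, and $\Phi\le0$. It is \emph{tight} if $X<\frac q4\sum_iw_i/\Lambda_i$. We set $\alpha_i=\beta_i-E-r_i$, where
\[
r_i=X+\delta^3+\frac{q(1-\bar w_i)}{4\Lambda_i}\ \text{ in a tight state},\qquad r_i=\frac q{4\Lambda_i}\ \text{ otherwise.}
\]
\end{definition}

The algorithm starts from $y=0$, $\Lambda=n_0\mathbf 1$ and $\lambda=n_0d^{-s}$. Round $t$ has three steps.
\begin{enumerate}[1.]
\item Increase $\lambda$ continuously, if necessary, until $X\ge0$. The quantities $w_i$, $\bar w_i$, $\alpha_i$ and tightness in the next two steps refer to the resulting state.
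\item Play $a_t$ proportional to $(w_i(\alpha_i)_+)_{1\le i\le d}$, observe $\ell_t$, and add $a_t\odot\ell_t$ to $y$.
\item Let $\eps_i=\ell_{ti}/(\Lambda_i+\ell_{ti})$ if $\alpha_i>0$, and $\eps_i=0$ otherwise. Let $m=\sum_i\bar w_i\eps_i$ if the state was tight, and $m=0$ otherwise. Replace $\Lambda_i$ by $\Lambda_i/(1-\eps_i)$ and $\lambda$ by $\lambda/(1-m)$.
\end{enumerate}
Thus $\Lambda_i$ increases by $\ell_{ti}$ when machine $i$ is used, and does not change otherwise. We show below that Steps 1 and 2 are well defined.

\begin{lemma}\label{lm:raise}
In an admissible state, $|g_i|\le3$, $W\le1+3\delta\le2$ and $\Lambda_i\ge n/3$. If $\lambda$ increases while $y_i$ and $\Lambda_i$ stay fixed, then the conditions $|x_i|<b$ and $g_i\le3$ persist, and $d\psi_i/d\lambda\le w_i\beta_i$ almost everywhere.
\end{lemma}
\begin{proof}
At $\rho_*$ we have $\sigma=0$ and $x<0$, so $g\ge-1$; and $g$ increases with $x$. Since $G\ge1-\delta$, the condition $\Phi\le0$ and~\eqref{eq:h} give $W\le(1+\delta)/(1-\delta)\le1+3\delta$. Then $\Lambda_i=\lambda w_i^{-s}\ge\lambda/2$. Together with $\Lambda_i\ge n_0$, this gives $\Lambda_i\ge n/3$.

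Now let $\lambda$ increase, and drop the index $i$. The ratio $y/(w\Lambda)$ is proportional to $\lambda^{-q}$, so the condition $x\le0$ persists once it holds. While $x>0$, Lemma~\ref{lm:barrier}(i) gives $dg/d\lambda\le\partial_xg\,(-q\rho/\lambda+x/n)<0$. Hence $g$ stays at most $3$, and $x$ stays away from $b$ by Lemma~\ref{lm:barrier}(iii). Finally, $\rho$ is locally Lipschitz in $\lambda$, and $\sigma\,d\rho/d\lambda=-q\rho\sigma/\lambda$ almost everywhere, because $\sigma=0$ when $\rho=\rho_*$. Therefore
\[
d\psi/d\lambda=w(G-qA+\lambda\,\partial_nG)\le w(G-qA+D)\le w\beta.\qedhere
\]
\end{proof}

The next lemma is the main estimate, and is proved in Appendix~\ref{app:step}. A superscript $+$ marks values at the end of the round.

\begin{lemma}[One round]\label{lm:step}
Assume that the state after Step 1 is admissible and that $a_{ti}\le w_i(\alpha_i)_+$ for all $i$. Then, for all $i$, we have $|x_i^+|<b(n^+)$, $g_i^+\le3$, and
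\[
\psi_i^+-\psi_i\le\lambda^+w_i\Bigl(\beta_im-r_i\eps_i+\frac q4(\eps_i-m)^2\Bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:barrier}
There is a constant $C$, depending only on $\max\{q,2\}$, such that the above algorithm guarantees, for every sequence of losses and every $T\ge1$,
\[
\Reg_T\le\kappa\log\bigl(1+\varphi(L_T)\bigr)+C\bigl(1+\Gamma(\varphi(L_T))\bigr).
\]
In particular, $C$ is universal for $p\in[2,+\infty]$.
\end{theorem}
\begin{proof}
We first show by induction that all states are admissible. Initially $W=1$ and $\rho_i=\rho_*$, so $G(\rho_i,n)\le G(1,n)=1$ and $\Phi\le0$.

\emph{Step 1.} By Lemma~\ref{lm:raise}, $d\Phi/d\lambda\le X<0$ during this step, so the state remains admissible. The bound $W\le2$ then bounds $\lambda$, so the step ends.

\emph{Step 2.} We show that $\sum_iw_i\alpha_i\ge1$. This implies that $a_t$ is well defined and that $a_{ti}\le w_i(\alpha_i)_+$. If the state is not tight, then $\sum_iw_i\alpha_i\ge1+h'-WE\ge1$. Suppose that it is tight, so that $X=O(1/n)$, and let
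\[
U=\frac q4\sum_i\frac{w_i(1-\bar w_i)}{\Lambda_i}=O(1/n).
\]
The maximum in~\eqref{eq:defs} is unchanged if we allow nonnegative vectors with sum less than $1$. Indeed, such a vector has a coordinate below $1/2$, and $u^{1+s}(1-u)$ is increasing on $[0,1/2]$. As $\lambda/\Lambda_i=w_i^s$, we get $\lambda U\le(1+3\delta)^2\kappa$. Hence $nU=\lambda U+n_0U\le\kappa+O(\delta+n_0/n)$. Using $\delta/n\le\delta^3$, we find, for $c$ large,
\[
\sum_iw_i\alpha_i=1+h'+(1-W)X-W(E+\delta^3)-U\ge1+E+\frac{cn_0}{n^2}-O\Bigl(\delta^3+\frac{n_0}{n^2}\Bigr)\ge1.
\]

\emph{Step 3.} By Lemma~\ref{lm:step}, it remains to prove $\Phi^+\le\Phi$. If the state is not tight, this follows from $m=0$ and $\eps_i\le1/\Lambda_i$. If it is tight, the choice of $m$ gives
\[
\sum_iw_i(\eps_i-m)^2\le\sum_iw_i\eps_i^2-\frac{(\sum_iw_i\eps_i)^2}{\max\{W,1\}}\le\sum_iw_i\eps_i\,\frac{1-\bar w_i}{\Lambda_i}.
\]
Moreover $\lambda^+-\lambda=\lambda^+m=O(1)$. So on $[\lambda,\lambda^+]$, the function $h'$ is at least $h'(\lambda)-O(\delta/n)\ge h'(\lambda)-\delta^3$, because $\delta/n\le\delta^3/c$. Summing the bounds of Lemma~\ref{lm:step} gives
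\[
\frac{\Phi^+-\Phi}{\lambda^+}\le(X+\delta^3)\Bigl(m-\sum_iw_i\eps_i\Bigr)\le0.
\]

\emph{From the potential to the regret.} Consider the state after round $T$. Let $\bar\rho$ and $M$ be the mean and the $L^p$ norm of $(\rho_i)$ under the probability vector $w/W$. We have $M\le\bar\rho+2b$. If $pb\le1$, Taylor's formula gives $(M/\bar\rho)^p\le1+O(p^2b^2)$. Thus, in all cases,
\[
M\le\bar\rho+O(\min\{b,pb^2\}).
\]
Since $G\ge\rho$ and $\Phi\le0$, we have $\lambda W\bar\rho\le\lambda+h(\lambda)$. With Lemma~\ref{lm:K}, this gives
\[
\lambda(WM-1)\le h(\lambda)+O(\Gamma(n)).
\]
Now $y_i\le\lambda\rho_iw_i^{1-s}$ and $\varphi(\Lambda)=\lambda W^{-s}$, so
\[
\|y\|_p-\varphi(\Lambda)\le W^{-s}\lambda(WM-1).
\]
The right-hand side is positive only if $W>1/M$, and then $W^{-s}\le1+\delta$. It is therefore at most $(1+\delta)(h(\lambda)+O(\Gamma(n)))$.

From here on, $C$ denotes constants that depend on $\bar q$, $c$ and $n_0$, hence only on $\bar q$. As $K^{-2}=3\Gamma'$, integration gives $h(\lambda)\le\kappa\log(n/n_0)+C(1+\Gamma(n))$. Since $\delta\log n$ is bounded,
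\[
\|y\|_p-\varphi(\Lambda)\le\kappa\log(n/n_0)+C(1+\Gamma(n)).
\]
Finally, $\Lambda\le L_T+n_0\mathbf 1$ gives $\varphi(\Lambda)\le\varphi(L_T)+n_0$, and $\lambda\le2\varphi(\Lambda)$ gives $n\le3n_0(1+\varphi(L_T))$. The result follows because $\Gamma$ is concave, increasing and zero at $0$.
\end{proof}

\subsection{An algorithm for $p$ close to $1$}
The constant in Theorem~\ref{thm:barrier} deteriorates as $q$ grows. A simpler algorithm, given in Appendix~\ref{app:smallp}, has the right dependence on $q$.

\begin{theorem}\label{thm:smallp}
For $p\in(1,2]$, there is an algorithm that guarantees, for every sequence of losses and every $T\ge1$,
\[
\Reg_T\lesssim q\log\bigl(2+J\varphi(L_T)/q^2\bigr).
\]
\end{theorem}

\section{Lower bounds}\label{sec:lower}
We now construct strategies for the Environment. In this section, the constants in $O(\cdot)$ are universal.

\subsection{Groups of machines}
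Partition the machines into $k$ groups of sizes $d_1,\dots,d_k$, and let $c_j=d_j^{-s}\in[d^{-s},1]$. Suppose that the machines of a group always receive a common loss. Replace group $j$ by one machine, which receives the total allocation of the group and $c_j$ times the common loss. This does not change $\varphi(L_T)$, by Proposition~\ref{prop:basic}(i), and does not increase $\|y_T\|_p$, by H\"older's inequality. It is therefore enough to prove lower bounds in the \emph{reduced game}, which has $k$ machines and losses in $\prod_j[0,c_j]$. The \emph{two-group game} is the case $d_1=1$, $d_2=d-1$.

\begin{proposition}\label{prop:short}
$R_T\ge\min\{B,1\}/8$.
\end{proposition}
\begin{proof}
In the two-group game, use only the first $T'=\min\{T,\lfloor1/(4c_2)\rfloor+1\}$ rounds. Play $(0,c_2)$ as long as $a_{t1}\le1/2$. The first time that $a_{t1}>1/2$, play $(1,0)$ and stop. If this happens, the cost is at least $1/2$ and $\varphi\le(T'-1)c_2\le1/4$. Otherwise $\varphi=0$ and the cost is at least $T'c_2/2\ge\min\{B/2,1/8\}$.
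\end{proof}

\subsection{A drifting Environment}
We apply Proposition~\ref{prop:basic}(ii) with a vector $v$ that follows a martingale correlated with the losses. The probabilities of the losses are chosen so that the Decision Maker has no influence on the resulting bound. For $v\in\Delta_k$, let $V(v)=\sum_jc_jv_j^{1+s}(1-v_j)$.

\begin{proposition}\label{prop:drift}
There are universal constants $C,\omega_0>0$ such that, for every partition into $k\ge2$ groups, every $v^*\in\Delta_k$ with $v_{\min}=\min_jv_j^*>0$, and every $\omega\in(0,\omega_0]$,
\[
R_T\ge\frac q4\bigl(V(v^*)-C\omega\bigr)\log\Bigl(1+\frac{\omega^3v_{\min}B}{4k^2q^2}\Bigr).
\]
In particular, $R_T\gtrsim q\log(1+B/q^2)$.
\end{proposition}
\begin{proof}
Set
\[
n_0=\frac{kq^2}{\omega^3},\qquad\delta=\frac{d^{-s}v_{\min}}{2k},\qquad n_t=n_0+t\delta,\qquad\gamma_t=\frac q{2n_t}\le\omega.
\]
Let $\mathcal U=\{v\in\Delta_k:|v_i/v_i^*-1|\le\omega\text{ for all }i\}$ and $Q_i(v)=\sum_jc_jv_j^s(1_{\{i=j\}}-v_j)^2$. Then $0\le Q_i\le2$ and $\sum_iv_iQ_i(v)=V(v)$. On $\mathcal U$, the functions $Q_i$ and $V$ are within $O(\omega)$ of their values at $v^*$. Let $\theta_i=Q_i(v^*)+C'\omega$, where $C'$ is a large universal constant, chosen before $\omega_0$. Put
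\[
r_{ti}=e^{-(1-s)\theta_i\gamma_t/4}\le1,\qquad r'_{ti}=e^{(1+s)\theta_i\gamma_t/4}\ge1.
\]

\emph{The process.} Let $v_0=v^*$. If $v_{t-1}\notin\mathcal U$, set $\ell_t=0$ and $v_t=v_{t-1}$. Otherwise write $v=v_{t-1}$. For each $j$, the intermediate value theorem gives $\eta_j\in(0,\gamma_t]$ such that
\[
\eta_j=\gamma_tc_jr_{tj}v_j^s\bigl(1-\eta_j(1-v_j)\bigr)^s.
\]
Define $v^{(j)}\in\Delta_k$ and $\pi_j>0$ by
\[
v_i^{(j)}=v_i\bigl(1-\eta_j(1_{\{i=j\}}-v_j)\bigr),\qquad\pi_j=\frac{\delta\gamma_t}{\eta_j}=\frac\delta{c_jr_{tj}(v_j^{(j)})^s}.
\]
For $\omega_0$ small, the last denominator is at least $d^{-s}v_{\min}/2$, so $\pi_j\le1/k$. With probability $\pi_j$, machine $j$ receives loss $c_j$, the others receive $0$, and $v_t=v^{(j)}$. With the remaining probability, $\ell_t=0$ and $v_t=v$. This process does not depend on the Decision Maker.

\emph{Martingales.} Let $\E_t$ be the expectation given the first $t-1$ rounds. Suppose that $v=v_{t-1}\in\mathcal U$, and let $\xi_i=v_{ti}/v_i-1$. Since $\pi_j\eta_j$ does not depend on $j$,
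\[
\E_t\xi_i=0,\qquad|\xi_i|\le\omega,\qquad\E_t\xi_i^2\le\delta\gamma_t^2Q_i(v).
\]
We also have $\gamma_{t-1}-\gamma_t\ge2s\delta\gamma_t^2$. On $[1-\omega,1+\omega]$, the second derivatives of $u^s$ and $u^{1+s}$ are $-s(1-s)(1+O(\omega))$ and $s(1+s)(1+O(\omega))$. So, for $C'$ large enough,
\[
\E_t(1+\xi_i)^s\ge e^{-s(1-s)\delta\gamma_t^2\theta_i/2}\ge\frac{r_{t-1,i}}{r_{ti}},\qquad
\E_t(1+\xi_i)^{1+s}\le e^{s(1+s)\delta\gamma_t^2\theta_i/2}\le\frac{r'_{t-1,i}}{r'_{ti}}.
\]
Hence the components of $z_t=r_t\odot v_t^s$ are submartingales, and those of $z_t'=r_t'\odot v_t^{1+s}$ are supermartingales. This remains true after leaving $\mathcal U$, since $r_t$ is nondecreasing and $r_t'$ is nonincreasing. Losses are nonnegative, so Proposition~\ref{prop:basic}(ii) yields
\begin{equation}\label{eq:dual}
\E\Reg_T\ge\E\bigl[\langle z_T,y_T\rangle-\langle z_T',L_T\rangle\bigr]\ge\sum_{t=1}^T\E\bigl[\langle z_t,a_t\odot\ell_t\rangle-\langle z_t',\ell_t\rangle\bigr].
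\end{equation}

\emph{The gain in one round.} If $v=v_{t-1}\in\mathcal U$, the second expression of $\pi_j$ gives $\E_t\langle z_t,a_t\odot\ell_t\rangle=\delta$, whatever $a_t$ is. Since $\eta_j=\gamma_tc_jv_j^s(1+O(\omega))$, it also gives
\[
\E_t\langle z_t',\ell_t\rangle=\delta\sum_jv_j\bigl(1-\eta_j(1-v_j)\bigr)e^{\theta_j\gamma_t/2}=\delta\Bigl(1-\gamma_tV(v^*)+\frac{\gamma_t}2V(v^*)+O(\gamma_t\omega)\Bigr).
\]
The difference is $\frac{q\delta}{4n_t}(V(v^*)+O(\omega))$. If $v_{t-1}\notin\mathcal U$, both terms vanish.

\emph{Conclusion.} The martingale $(v_t)$ stops when it leaves $\mathcal U$. By Chebyshev's inequality and the orthogonality of its increments, this happens with probability at most
\[
k\omega^{-2}(1+\omega)^2\sum_{t\ge1}2\delta\gamma_t^2\le\frac{kq^2}{n_0\omega^2}=\omega.
\]
As $V\le1$ and $\sum_{t\le T}\delta/n_t\ge\log(1+T\delta/(2n_0))$, the first claim follows from~\eqref{eq:dual} and $R_T\ge0$. For the second, take the two-group game, $v^*=(1/2,1/2)$, for which $V(v^*)\ge1/8$, and a small universal $\omega$. Then use $\log(1+\theta u)\ge\theta\log(1+u)$ for $\theta\in[0,1]$.
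\end{proof}

\subsection{Large values of $p$}
When $p$ is large, the Decision Maker must keep the loads nearly balanced. The next Environment makes this constraint costly.

\begin{proposition}\label{prop:largep}
If $p\in[2,+\infty]$, then $1+R_T\gtrsim\min\{p,\Gamma(B)\}$.
\end{proposition}
\begin{proof}
Let $R=2R_T+1$. We may assume that $R\le p/8192$ and $R\le B^{1/3}$, as otherwise the claim holds. In the two-group game, fix an algorithm that guarantees $2^s\Reg_t\le R$ for all $t\le T$. In terms of the current loads $(y_1,y_2)$ and cumulative losses $(L_1,L_2)$, let
\[
Y=y_1+y_2,\qquad X=y_1-y_2,\qquad n=(L_1+L_2)/2.
\]
Then $2^s\varphi(L)\le n$, and $2^s\|y\|_p$ is the power mean of order $p$ of $Y+X$ and $Y-X$. In particular $Y\le n+R$.

If $X\ne0$, let $u=|X|/Y$ and $r=\min\{p,2/u\}\ge2$. Taylor's formula gives $\frac12((1+u)^r+(1-u)^r)\ge1+r^2u^2/8$, and the $r$-th root of the latter is at least $1+ru^2/16$. Power means increase with their order, so
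\[
Y-n+\tfrac1{16}\min\{pX^2/Y,\ 2|X|\}\le R.
\]
With $S(n)=256(R^2+Rn/p)$, we deduce that at all times,
\begin{equation}\label{eq:confine}
Y\ge n-1\quad\Longrightarrow\quad X^2\le S(n).
\end{equation}

Let $\zeta(n)=1/(1000S(n))$ and $\Psi=Y-n+\zeta(n)X^2$. The Environment maintains $\Psi\ge0$ and $X^2\le S(n)$, which hold initially. In a given round, let $a$ be the allocation of machine $1$, $\zeta=\zeta(n)$ and $\tau=2\zeta X$. Then $\tau^2\le\zeta/250$ and $|\tau|\le10^{-3}$. Denote by $\Delta n$ the increment of $n$. We first keep $\zeta$ fixed in $\Psi$.
\begin{itemize}
\item If $(1-a)(1-\tau)\ge\frac12+\frac\zeta{16}$, the Environment plays $(0,c_2)$. Then $\Psi$ increases by at least $c_2((1-a)(1-\tau)-\frac12)\ge\zeta\Delta n/8$.
\item Otherwise it plays $(1,0)$. In this case $a\ge0.49$ and
\[
a(1+\tau)\ge\frac12-\frac{\tau^2}{1-\tau}-\frac\zeta{16}\cdot\frac{1+\tau}{1-\tau}\ge\frac12-\frac\zeta{10}.
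\]
So $\Psi$ increases by $a(1+\tau)+\zeta a^2-\frac12\ge\zeta\Delta n/8$.
\end{itemize}
The new value of $X^2$ is at most $2S(n)$. Updating $\zeta$ therefore decreases $\Psi$ by at most $512(R/p)\zeta\Delta n\le\zeta\Delta n/16$. In total, $\Psi$ increases by at least $\zeta\Delta n/16$. The new value of $Y-n$ is then at least $-2/1000$, and~\eqref{eq:confine} completes the induction.

After $T$ rounds, $n\ge B/2$ and $\Psi\le2R$. Since $\zeta$ is nonincreasing,
\[
2R\ge\frac1{16}\int_0^{B/2}\zeta(n)\,dn\gtrsim\frac pR\log\Bigl(1+\frac B{2pR}\Bigr)\ge\frac{\Gamma(B)^2}{2R},
\]
where the last step uses $R\le B^{1/3}$.
\end{proof}

\subsection{Values of $p$ close to $1$}
Here the Environment can make use of many machines. The following bound is proved in Appendix~\ref{app:halving} by a halving construction with stages of unequal lengths.

\begin{proposition}\label{prop:halving}
Let $q\ge18$, $Q=q/18$ and $M=\min\{\lfloor\log_2d\rfloor,\lfloor Q\rfloor\}$. If the integers $k_1,\dots,k_M$ satisfy $0\le k_j\le Q/j$ and $\sum_jk_j^2\le B/5$, then $R_T\ge\frac16\sum_jk_j$.
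\end{proposition}

\section{The minimax regret}\label{sec:main}
We now combine the above bounds, with the notation of~\eqref{eq:defs}.

\subsection{Rates uniform in $p$, $d$ and $T$}
\begin{theorem}\label{thm:uniform}
For all $d\ge2$ and $T\ge1$, with universal constants,
\[
R_T\asymp\begin{cases}
\min\bigl\{B,\ q\log(1+\sqrt{BJ}/q)\bigr\}&\text{if }1<p\le2,\\[2pt]
\min\bigl\{B,\ \log(1+B)+\Gamma(B)\bigr\}&\text{if }2\le p\le+\infty.
\end{cases}
\]
\end{theorem}
\begin{remark}
For $p\ge2$, there are four regimes:
\[
\begin{array}{c|cccc}
&B\le1&1\le B\le p^{3/2}&p^{3/2}\le B\le e^p&B\ge e^p\\\hline
\rule{0pt}{14pt}R_T\asymp&B&B^{1/3}&\sqrt{p\log(2B/p^{3/2})}&\log B
\end{array}
\]
For $p\le2$, the order is $B$ up to $B=J$, then $\sqrt{BJ}$ up to $B=q^2/J$, and $q\log(2BJ/q^2)$ afterwards. Letting $p\to1$ gives back the rate for expert advice.
\end{remark}
\begin{proof}
\emph{Case $p\ge2$.} For $B\le1$, Propositions~\ref{prop:basic} and~\ref{prop:short} give $R_T\asymp B$, as claimed. Let $B\ge1$. The upper bound follows from Theorem~\ref{thm:barrier} and $R_T\le B$. Propositions~\ref{prop:short}, \ref{prop:drift} and~\ref{prop:largep} give $R_T\gtrsim\log(1+B)+\min\{p,\Gamma(B)\}$. This is enough, because $\Gamma(B)>p$ implies $\Gamma(B)\le\Gamma(B)^2/p\le\log(1+B)$.

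\emph{Case $p\le2$, upper bound.} We always have $R_T\le B$. If $BJ\ge q^2$, apply Theorem~\ref{thm:smallp}. If $BJ<q^2$, we must show that $R_T\lesssim\sqrt{BJ}$. When $J=q$, this holds because $B<J$. When $J=\log d<q$, we have $T\le eB$. The exponential weights algorithm guarantees $\|y_T\|_1\le\min_iL_{Ti}+\sqrt{(T/2)\log d}$ \cite[Theorem~2.2]{CL}. By Proposition~\ref{prop:basic}(i), its regret is at most
\[
\sqrt{TJ}+(1-d^{-s})T\le\sqrt{TJ}+TJ/q\lesssim\sqrt{BJ}.
\]

\emph{Case $p\le2$, lower bound.} If $q<18$, the claimed order is $\lesssim\log(1+B)$, and Proposition~\ref{prop:drift} applies. If $B\le5$, Proposition~\ref{prop:short} applies. Otherwise we use Proposition~\ref{prop:halving}, in which $Q\asymp q$ and $M\asymp J$. Write $N=B/5\ge1$. If $N\le M$, taking $k_j=1_{\{j\le N\}}$ gives $R_T\gtrsim B$. If $N>M$, we take $k_j=\lfloor\min\{u,Q/j\}\rfloor$ for some $u\ge1$. Then
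\[
k_j\ge\tfrac12\min\{u,Q/j\},\qquad\sum_jk_j^2\le\min\{Mu^2,\ 2uQ\},
\]
where the last term is $\int_0^\infty\min\{u,Q/x\}^2dx$.
\begin{itemize}
\item If $N\le2Q^2/M$, take $u=\sqrt{N/M}\le\sqrt2\,Q/M$. Then $R_T\gtrsim Mu\asymp\sqrt{BJ}$.
\item If $2Q^2/M<N\le2Q^2$, take $u=N/(2Q)\in[1,Q]$. Then
\[
R_T\gtrsim\sum_{j=1}^M\frac Q{j+Q/u}\ge Q\log\Bigl(1+\frac{MN}{4Q^2}\Bigr)\gtrsim q\log\Bigl(1+\frac{\sqrt{BJ}}q\Bigr).
\]
\item If $N>2Q^2$, take $u=Q$, which gives $R_T\gtrsim q\log(2+J)$. Add the bound $R_T\gtrsim q\log(1+B/q^2)$, and use $1+\sqrt{BJ}/q\le(2+J)(1+B/q^2)$.\qedhere
\end{itemize}
\end{proof}

\subsection{The leading constant}
\begin{theorem}\label{thm:exact}
For every $p\in(1,+\infty)$, there is a constant $C_p$ such that for all $d\ge2$ and all $T$ with $B\ge3$,
\[
\kappa\log B-C_p\log\log B\le R_T\le\kappa\log B+C_p\sqrt{\log B}.
\]
In particular, for every $d\ge2$,
\[
\lim_{T\to+\infty}\frac{R_T}{\log T}=\frac q4\max_{w\in\Delta_d}\sum_{i=1}^dw_i^{1+1/q}(1-w_i).
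\]
\end{theorem}
\begin{remark}
We always have $q/16\le\kappa\le q/4$. The function $u^s(1-u)$ is maximal at $u=1/(q+1)$. So if $q$ is an integer and $d\ge q+1$, the uniform vector on $q+1$ machines is a maximizer, and $\kappa=\frac14q^2(q+1)^{-1-1/q}$. For $p=2$ this is $1/(3\sqrt3)$. For $p=\infty$, we determine the order of $R_T$ but not its leading constant.
\end{remark}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:barrier}, since $\varphi(L_T)\le B$ and $\Gamma(B)\le\sqrt{p\log(1+B)}$.

For the lower bound we may assume that $B$ is large, because $R_T\ge0$. Let $w^*$ attain the maximum in~\eqref{eq:defs}. The function $u^{1+s}(1-u)$ is strictly convex on $(0,1/(2q+1))$, so at most one coordinate of $w^*$ lies in this interval. Hence $w^*$ has at most $2q+2$ positive coordinates. Make each of the corresponding machines a group, and put the remaining machines, if any, in one further group. There are $k\le2q+3$ groups, and $w^*$, viewed in $\Delta_k$, satisfies $V(w^*)=4\kappa/q$.

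Let $\omega=1/\log B$ and $v^*=(1-\omega)w^*+(\omega/k)\mathbf 1$. Then $v_{\min}\ge\omega/k$. Also $V(v^*)\ge4\kappa/q-2\omega$, because $u^{1+s}(1-u)$ is $1$-Lipschitz on $[0,1]$. Proposition~\ref{prop:drift} gives, for a universal constant $C$,
\[
R_T\ge\Bigl(\kappa-\frac{Cq}{\log B}\Bigr)\bigl(\log B-4\log\log B-\log(4k^3q^2)\bigr),
\]
and the result follows.
\end{proof}

\appendix
\section{Postponed proofs for the barrier algorithm}\label{app:barrier}

\subsection{Proofs of Lemmas~\ref{lm:K} and~\ref{lm:barrier}}\label{app:calculus}
\begin{proof}[Proof of Lemma~\ref{lm:K}]
Let $u=n^{2/3}/p$. Differentiating $\Gamma$ gives
\[
K^2=\Gamma(n)(n^{1/3}+n/p)=\Gamma(n)\,n^{1/3}(1+u).
\]
This is increasing in $n$, so $\Gamma$ is concave. From $u/(1+u)\le\log(1+u)\le u$ we get $n^{2/3}/(1+u)\le\Gamma^2\le n^{2/3}$. Hence $K^2\ge n^{2/3}$ and $n\Gamma'/\Gamma\le1/3$. The latter gives $2nK'/K\le1/3+1$. The upper bound on $K^2$ follows from $\Gamma/p\le\sqrt{\log(1+n)}$. If $u\ge1$, then $pK^2/n=(1+1/u)\Gamma\le2\Gamma$. If $u\le1$, then $K^2\le(1+u)^{3/2}\Gamma^2\le4\Gamma^2$.
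\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:barrier}]
(i) The function $f$ is nonnegative, convex in $x$ and zero at $x=0$, so $0\le f\le xg$. The identity $\partial_xD=x\,\partial_xg$ is immediate. Let $\mu=-b'/b$, which lies in $[0,1/n]$ by Lemma~\ref{lm:K}. Each of $nf$, $nD$ and $Kg$ is a function of $x/b$ alone. Therefore
\[
\partial_nf=-\frac fn+\mu xg,\qquad\partial_nD=-\frac Dn+\mu x^2\partial_xg,\qquad\partial_ng=-\frac{K'}Kg+\mu x\,\partial_xg,
\]
which gives the three inequalities.

(ii) We have
\[
g=\frac{2cx}{n(b^2-x^2)},\qquad\partial_xg=\frac{2c(b^2+x^2)}{n(b^2-x^2)^2},
\]
and the latter is the stated expression. If $x^2\le b^2/2$, then $\partial_xg\le12cn/K^2\le12nE/c$. Otherwise $b^2+x^2\le3x^2$, so $\partial_xg\le3ng^2/(2c)$.

(iii) If $|x|\le b/2$, then $b-|x|\ge K/(2n)\ge c/(2n)$. Otherwise $3\ge|g|\ge2c/(3n(b-|x|))$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:step}}\label{app:step}
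We drop the index $i$. Quantities without arguments are evaluated at $(\rho,n)$. Put
\[
\theta=\delta+|g|,\qquad\tau=\eps+m,\qquad\err=(g^2+E)/c.
\]
By Lemma~\ref{lm:raise}, $\tau\le6/n$, $0\le r=O(1/n)$ and $n^+-n=\lambda^+m=O(1)$. By~\eqref{eq:n0} and~\eqref{eq:h}, each of $\rho-1$, $\sigma-1$, $G-1$, $A$, $D$ and $\alpha-1$ is $O(\theta)$. Moreover,
\begin{equation}\label{eq:small}
\delta^3,\quad\delta g^2,\quad\theta/n,\quad\theta E\quad\text{are all }O(\err).
\end{equation}
For the last two, use $|g|/n\le g^2/c+c/n^2$, $|g|E\le g^2/c+cE^2$ and $E\le\delta\le c^{-2}$.

\emph{The new ratio.} We have $w^+=w\,((1-\eps)/(1-m))^q$. Define $\hat\rho$ by
\[
w^+\hat\rho=w\bigl(\rho+(\alpha-\rho)\eps\bigr).
\]
The inequalities $y\le\rho w\Lambda$ and $a\le w\alpha_+$ give $y^+/(w^+\Lambda^+)\le\hat\rho$, whether or not $\alpha>0$. Expanding,
\begin{equation}\label{eq:expand}
w^+/w=1+q(m-\eps)+O(\tau/n),\qquad\hat\rho-\rho=q(\eps-m)+O(\theta\tau).
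\end{equation}
On the rectangle with opposite corners $(\rho,n)$ and $(\hat\rho,n^+)$, the quantities $b\pm x$ vary by $O(1/n)$. By Lemma~\ref{lm:barrier}(iii), for $c$ large, they keep at least half of their initial values. So the rectangle lies in the domain of $G$, and by Lemma~\ref{lm:barrier}(ii),
\begin{equation}\label{eq:rect}
\partial_xg=O(n\,\err)\quad\text{on the rectangle.}
\end{equation}
Either $\rho^+=\rho_*(n^+)$ or $\rho_*(n^+)\le\rho^+\le\hat\rho$. In both cases $|x^+|<b(n^+)$, and
\[
G(\rho^+,n^+)\le G(\hat\rho,n^+),\qquad g^+\le\max\{0,g(\hat\rho,n^+)\}.
\]

\emph{The bound on $g^+$.} If $\alpha\le0$, then $y$ and $\Lambda$ do not change, and Lemma~\ref{lm:raise} gives $g^+\le3$. If $\alpha>0$, then
\[
0<\beta=1-qg+g^2/8+O(\delta).
\]
As $1-g+g^2/8\le-1/2$ on $[2,3]$, this forces $g<2$. If $\hat\rho\le1$, then $g^+\le0$. Otherwise, \eqref{eq:rect} and Lemma~\ref{lm:barrier}(i) give $g(\hat\rho,n^+)\le g+O(\err)\le3$, because $\err\le10/c$.

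\emph{Expansion of the potential.} Taylor's formula, with \eqref{eq:small}--\eqref{eq:rect} and $sq^2=q$, gives
\[
G(\hat\rho,n)\le G+\sigma(\hat\rho-\rho)+\frac q4(\eps-m)^2+O(\tau\,\err).
\]
By Lemma~\ref{lm:barrier}(i) and~\eqref{eq:rect}, the values of $D$ on the rectangle exceed the initial one by at most $O(\err)$. Since $(n^+-n)/n\le m(1+O(1/n))$, the bound $\partial_nG\le D/n$ gives
\[
G(\hat\rho,n^+)\le G(\hat\rho,n)+mD+O(\tau\,\err).
\]
Next, by the definitions of $\hat\rho$ and $A$,
\begin{align*}
\frac{w^+}w\bigl(G+\sigma(\hat\rho-\rho)\bigr)&=\sigma\bigl(\rho+(\alpha-\rho)\eps\bigr)-\frac{w^+}wA\\
&=G+\sigma(\alpha-\rho)\eps+qA(\eps-m)+O(\tau\,\err).
\end{align*}
Multiplying $mD+\frac q4(\eps-m)^2$ by $w^+/w$ changes it by $O(\tau\theta/n)$. As $\psi=\lambda^+w(1-m)G$, we obtain
\begin{equation}\label{eq:master}
\frac{\psi^+-\psi}{\lambda^+w}\le\bigl[\sigma(\alpha-\rho)+qA+O(\err)\bigr]\eps+\bigl[G+D-qA+O(\err)\bigr]m+\frac q4(\eps-m)^2.
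\end{equation}
For $c$ large, the second bracket is at most $\beta$. It remains to show that the first is at most $-r$.

\emph{The cancellation.} Let $u=\sigma-1=sx/2+g$. Then $G+D-\rho=sx^2/4+xg$ and $A=(1+x)u-sx^2/4-f$. The coefficient $s/4$ in $G$ was chosen so that
\[
sx^2/4+xg-qu^2=-qg^2.
\]
Using $0\le f\le xg$ and~\eqref{eq:small}, we get
\begin{align*}
\sigma(G+D-qA-\rho)+qA&=(1+u)(sx^2/4+xg)-q(1+x)u^2+qu(sx^2/4+f)\\
&=-qg^2+O\bigl(|x|(x^2+g^2)\bigr)=-qg^2+O(\err).
\end{align*}
Now $\alpha=G+D-qA+g^2/8-(7E/8+r)$. Also $\sigma\le5$, and $(\sigma-1)(7E/8+r)=O(\err)$ by~\eqref{eq:small}. So the first bracket in~\eqref{eq:master} is at most
\[
-\tfrac38g^2-\tfrac78E-r+O\bigl((g^2+E)/c\bigr),
\]
which is at most $-r$ for $c$ large. \qed

\section{Postponed proofs for $p$ close to $1$}

\subsection{Proof of Theorem~\ref{thm:smallp}}\label{app:smallp}
Let $n_0=q^2/J\ge q$, and set
\[
\tilde y_t=y_t+\frac{n_0}d\mathbf 1,\quad\tilde L_t=L_t+n_0\mathbf 1,\quad\varphi_t=\varphi(\tilde L_t),\quad H(x)=x+q+21q\log\Bigl(1+\frac x{n_0}\Bigr).
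\]
We have $\|\tilde y_0\|_p=\varphi_0=n_0d^{-s}\ge n_0-q$. The inequality is trivial if $J=q$, and follows from $d^{-s}\ge1-J/q$ otherwise. The algorithm will maintain $\|\tilde y_t\|_p\le H(\varphi_t)$.

\emph{The algorithm.} In round $t$, let $\nu=H(\varphi_{t-1})$ and $w_i=(\varphi_{t-1}/(\tilde L_{t-1,i}+1))^q$. For $\tau\ge0$, define $a_i\ge0$ by
\[
a_iu_i^s=\tau w_i^{1+s},\qquad\text{where}\quad u_i=\Bigl(\frac{\tilde y_{t-1,i}+a_i}\nu\Bigr)^p.
\]
Each $a_i$ increases continuously from $0$ to $+\infty$ with $\tau$. Choose $\tau$ so that $\sum_ia_i=1$, and play $a_t=a$.

\emph{The invariant.} Let $\mu=\max\{n_0,\varphi_{t-1}\}\ge q$. Then $\nu\ge\mu$ and $\tilde L_{t-1,i}\ge\mu$. So $\sum_iw_i\ge(1+1/\mu)^{-q}$ and, by induction, $\sum_iu_i\le(1+1/\mu)^p$. H\"older's inequality gives
\[
\tau^{1/(1+s)}\sum_iw_i=\sum_ia_i^{1/(1+s)}u_i^{s/(1+s)}\le\Bigl(\sum_iu_i\Bigr)^{s/(1+s)}.
\]
Since $p\le q\le\mu$ and $n_0+\varphi_t\le3\mu$, it follows that
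\[
\tau\le(1+1/\mu)^{p+q}\le e^{2q/\mu}\le1+7q/\mu\le H'(\varphi_t).
\]
By concavity of $x^{1/p}$ and convexity of $x^p$,
\[
\|\tilde y_t\|_p\le\nu+\frac{\|\tilde y_t\|_p^p-\nu^p}{p\nu^{p-1}}\le\nu+\sum_ia_i\ell_{ti}u_i^s=\nu+\tau\sum_iw_i^{1+s}\ell_{ti}.
\]
We have $\partial_i\varphi(\tilde L_t)=(\varphi_t/\tilde L_{ti})^{q+1}\ge w_i^{1+s}$. As $\varphi$ is concave, the last sum is at most $\varphi_t-\varphi_{t-1}$. As $H$ is concave, we conclude that $\|\tilde y_t\|_p\le H(\varphi_t)$.

\emph{Removing the shift.} Let $N=\|y_T\|_p$, which we may assume positive, and $F=\varphi(L_T)$. Then
\[
(N^p+\varphi_0^p)^{1/p}\le\|\tilde y_T\|_p\le H(F+n_0),
\]
and in particular $N\lesssim F+n_0$. Let $\theta=N/(N+\varphi_0)$. By H\"older's inequality and $x^s\ge1+s\log x$,
\begin{align*}
(N^p+\varphi_0^p)^{1/p}\ge\theta^sN+(1-\theta)^s\varphi_0&\ge N+\varphi_0-sN\log(1+\varphi_0/N)-s\varphi_0\log(1+N/\varphi_0)\\
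&\ge N+n_0-q-sn_0\bigl(1+\log(1+N/n_0)\bigr).
\end{align*}
The last step uses $n_0-q\le\varphi_0\le n_0$ and the fact that $x\log(1+N/x)$ is increasing. Since $sn_0=q/J\le2q$, we obtain $N-F\lesssim q\log(2+F/n_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:halving}}\label{app:halving}
Let $\mu=1/\lceil4d^s\rceil\in[d^{-s}/5,d^{-s}/4]$, and let $S_M$ be a set of $2^M$ machines. The Environment plays stages $j=M,\dots,1$, followed by zero losses. Stage $j$ has $k_j^2/\mu$ rounds, so at most $T$ rounds are used.

In stage $j$, the set $S_j$ is split into two halves. In each round, independently, the machines of the first half receive loss $1$ with probability $\mu$, and those of the second half receive loss $1$ on a disjoint event of probability $\mu$. The other losses in $S_j$ are $0$, and the machines outside $S_j$ receive loss $1$. At the end of the stage, $S_{j-1}$ is a half with the smaller loss in that stage.

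\emph{The static cost.} Let $Z_j$ be the difference between the numbers of rounds of stage $j$ in which the two halves are hit. We have $\E Z_j^2=2k_j^2$ and $\E Z_j^4\le2k_j^2+12k_j^4\le14k_j^4$. If $k_j\ge1$, H\"older's inequality gives $\E|Z_j|\ge(\E Z_j^2)^{3/2}(\E Z_j^4)^{-1/2}\ge2k_j/3$. Bounding $\varphi(L_T)$ by the loss of the machine in $S_0$, we get
\[
\E\,\varphi(L_T)\le\sum_j\bigl(k_j^2-k_j/3\bigr).
\]

\emph{The cost of the Decision Maker.} For $i\in S_M$, let $z_i=2^{-s(2j+1)}$, where $j$ is the smallest index such that $i\in S_j$. For $i\notin S_M$, let $z_i=2^{-s}\mu$. Then
\[
\|z\|_q^q\le\frac12\Bigl(1+\sum_{j\ge1}2^{j-1}4^{-j}+d\mu^q\Bigr)\le1,
\]
so $\|y_T\|_p\ge\langle z,y_T\rangle$. Consider a round $t$ of stage $j$. A machine of $S_j$ has $z_i\ge2^{-s(2j+1)}$ whatever happens later, and its conditional expected loss is $\mu$. Any other machine has loss $1$ and $z_i\ge2^{-s}\mu$, because $4^{-sM}\ge1/4\ge\mu$. Hence, for every algorithm,
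\[
\E\langle z,a_t\odot\ell_t\rangle\ge\mu2^{-s(2j+1)}\ge\mu(1-3j/q).
\]
Summing over the rounds and using $k_j\le q/(18j)$,
\[
\E\Reg_T\ge\sum_j\Bigl(\frac{k_j}3-\frac{3jk_j^2}q\Bigr)\ge\frac16\sum_jk_j.
\]
This proves the proposition. \qed

\end{document}
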